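# COUNTING CHANGE-POINTS WITHOUT KNOWING THE ERROR DISTRIBUTION: A PHASE TRANSITION FOR UNIMODAL NOISE

Claude

*Autonomous unpublished manuscript*

How small a change in location can be counted depends on the error distribution, which is seldom known. We determine what this ignorance costs when the errors are i.i.d. with a unimodal density. No moments, symmetry or smoothness are assumed. Let $n$ be the sample size, $\lambda$ the minimal segment length, and $H$ the squared Hellinger distance between the error density and its translate by the smallest jump. We construct a single estimator, based on repeated odd–even splitting, that recovers the number of change-points with high probability whenever
$$H\ge C\Big\{\frac{\log n}{\lambda}+\frac{(\log n)^{7/6}}{n^{1/3}\lambda^{1/2}}\Big\}.$$
For $C\log n\le\lambda\le(n^2/\log n)^{1/3}$, this matches the condition that is necessary when the density is known, up to a numerical constant and for each unimodal density separately. For $n^{2/3}\le\lambda\le n/2$, the second term is unavoidable, up to its logarithmic factor, for any estimator that must work for all unimodal densities. That term is absent when the density is known. Adaptation to a unimodal error distribution therefore has a phase transition at spacing $n^{2/3}$.

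*MSC2020 subject classifications.* 62G10, 62C20, 62G35.
*Key words and phrases.* Adaptation, Hellinger distance, multiple change-point model, sample-splitting, selection consistency, unimodal density.

## 1. Introduction.

Selecting the number of change-points requires deciding which fluctuations are too large to be noise. Information criteria such as that of Yao (1988) decide through a penalty, and the appropriate penalty depends on the error distribution. Zou, Wang and Li (2020) set out to remove this dependence. They fitted candidate segmentations to the odd-indexed observations, validated them on the even-indexed ones, and obtained selection consistency under moment conditions. Pein and Shah (2025) found failures of this criterion near large jumps, and proved consistency of a modified version for sub-Gaussian errors and very slowly growing numbers of changes.

This work raises a question about all possible procedures. *Can change-points be counted as well without knowledge of the error distribution as with it?* The distribution determines more than a penalty. With segments of length $\lambda$, the smallest jumps that can be counted are of order $(\log n/\lambda)^{1/2}$ for normal or Cauchy errors, $\log n/\lambda$ for uniform errors, and $(\log n/\lambda)^2$ for $\chi^2_1$ errors. A fully adaptive procedure has to find out which features of the distribution reveal a shift.

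Existing guarantees do not settle the question. The optimal rates of Wang, Yu and Rinaldo (2020) and Verzelen et al. (2023) concern sub-Gaussian errors and are optimal in the normal case. Robust methods (Fearnhead and Rigaill (2019), Fryzlewicz (2024)) and the Kolmogorov–Smirnov method of Madrid Padilla et al. (2021) allow heavy tails, but use a loss or distance fixed in advance. Arias-Castro et al. (2018) showed that permutation calibration is first-order optimal for scanning in natural exponential families. Hore and Ramdas (2026) and Wei et al. (2026) used interlaced splitting for distribution-free error control.

For a single location or shift parameter, adaptation to a fixed smooth density is classical (Stein (1956), Beran (1974), Stone (1975)). The closest result to ours that we know is due to Compton and Valiant (2025). In one-sample location estimation, they attained the Hellinger benchmark up to logarithmic factors for mixtures of symmetric log-concave densities with a common center. They also showed that this is impossible over symmetric unimodal densities. Baraud, Birgé and Sart (2017) obtained Hellinger risk bounds for regression with an unknown error density, without addressing the number of changes.

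We answer the question for i.i.d. errors with an arbitrary unimodal density. When the minimal spacing is between a multiple of $\log n$ and about $n^{2/3}$, one estimator does as well, up to a numerical constant, as an oracle that knows the density. This holds although the number of changes may be of order $n/\log n$, so that no long homogeneous stretch is available for learning the density. For larger spacings, adaptation over the unimodal class has a polynomial cost, and we find its exponent. For example, consider one possible change in the middle of the sample. Up to logarithmic factors, the critical squared Hellinger distance is $n^{-1}$ for the oracle and $n^{-5/6}$ when the density is unknown.

Section 2 gives the model and a two-sample criterion. Section 3 presents the estimator and the upper and lower bounds. Section 4 treats examples, Section 5 concludes, and all proofs are in the Appendix.

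*Notation.* For a function $f$ on $\mathbb R$, let $f_a(x)=f(x-a)$ and $\|f\|^2=\int f^2$. We call $f\ge0$ *unimodal* if every set $\{f>t\}$ is an interval, so that $f(y)\ge f(x)\wedge f(z)$ whenever $x\le y\le z$. A unimodal density may be infinite at its mode. Lebesgue measure is denoted by $|\cdot|$, and $0/0=0$. The letters $c,C$ denote positive numerical constants, which may change from line to line unless they carry a subscript. Throughout, $n\ge12$ and $\lambda\le n$ is a positive integer.

## 2. Model and selection criterion.

**2.1. *Model.*** We observe
$$Y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the errors are i.i.d. The change-points $\tau_1<\dots<\tau_K$ are the indices $i$ with $\mu_i\ne\mu_{i+1}$, and $\tau_0=0$, $\tau_{K+1}=n$. Let $\Theta(\lambda,\Delta)$ be the set of vectors $\mu$ whose segments all have length at least $\lambda$ and whose jumps all have absolute value at least $\Delta$. It includes the constant vectors and places no further restriction on $K$.

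When the errors have density $p$, put $r=\sqrt p$ and
$$H(\Delta)=H_p(\Delta)=\|r_\Delta-r\|^2\in[0,2].$$
This measures the information that one observation carries about a shift by $\Delta$. For unimodal $p$ it is nondecreasing in $|\Delta|$; see Lemma 3.

**2.2. *Criterion for comparing two samples.*** For a class $\mathcal G$ of functions and two samples $A,B$ of the same size $L$, define
$$T_{\mathcal G}(A,B)=\sup_{g\in\mathcal G}\frac{\big|\sum_{i=1}^L\{g(A_i)-g(B_i)\}\big|}{\big[\sum_{i=1}^L\{g^2(A_i)+g^2(B_i)\}\big]^{1/2}}.$$
We say that $\mathcal G$ *separates* $A$ and $B$ if $T_{\mathcal G}(A,B)>z_n$, where $z_n=15\sqrt{\log n}$.

Each class that we use contains the set $\mathcal U$ of all unimodal functions with values in $[0,1]$. It also contains functions learned from training points $W_1,\dots,W_N$, $N\le n$, as follows. Let $P_N$ be their empirical distribution and put $\delta=4(\log n/N)^{1/2}$. Give each interval $I=[W_i,W_j]$ with $W_i<W_j$ the score
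$$|I|^{-1/2}\{P_N(I)^{1/2}-\delta\}_+ .$$
Let $F(x)$ be the largest score of such an interval contained in $(-\infty,x]$, and $G(x)$ the largest score of one contained in $[x,\infty)$. An empty maximum is zero. The step functions $F_a\wedge G_b$ are candidates for translates of $r$. The *dictionary* built from the training points is
$$\mathcal G=\mathcal U\cup\Big\{\frac{u'-u}{u'+u}:\ u=F_a\wedge G_b,\ u'=F_{a'}\wedge G_{b'},\ a,b,a',b'\in\mathbb R\Big\}.\tag{2}$$
If $N=0$, the dictionary is $\mathcal U$. Every dictionary is closed under translation, its members are bounded by one in absolute value, and it is unchanged by a common shift of the training points.

The ratio in (2) is the bounded substitute for a log-likelihood ratio used by Baraud and Birgé (2018). The functions $F$ and $G$ are in the spirit of the confidence envelopes of Hengartner and Stark (1995).

## 3. Repeated sample-splitting for change-points.

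**3.1. *Algorithm.*** To learn the error density from the whole sequence, we must align observations from different segments. Accurate alignment, in turn, requires the density. We alternate between the two tasks, applying the parity split of Zou, Wang and Li (2020) recursively so that each round has fresh data. Let
$$\mathcal I_j=\{i\le n:\ i\equiv2^j\pmod{2^{j+1}}\},\qquad j\ge0.$$
These sets are disjoint, and $\mathcal I_0$ consists of the odd indices.

**Repeated splitting procedure.** Carry out Steps 1–3 for each power of two $\ell$ with $4\le\ell\le n/3$.

*Step 1 (Initialization).* Starting at time 1, cut the time axis into groups of three consecutive blocks of length $\ell$, ignoring any remainder. Set $\mathcal G=\mathcal U$ and $j=\log_2\ell-1$.

*Step 2 (Alignment).* Use only observations indexed by $\mathcal I_j$; each block contains $L=\ell/2^{j+1}$ of them. Let $R$ be the sample in the very first block. Consider a group with samples $A,B,A'$ in time order. Look for a number $\theta$ such that $\mathcal G$ separates neither $R$ and $A-\theta$ nor $R$ and $A'-\theta$. If such numbers exist, choose one by a fixed measurable rule that does not use the middle blocks, and retain the points $B-\theta$.

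*Step 3 (Training).* Replace $\mathcal G$ by the dictionary built from all points retained in this round. If $j>1$, decrease $j$ by one and return to Step 2. Otherwise, call the dictionary $\mathcal G^{(\ell)}$.

*Step 4 (Validation).* For every $L\ge1$ and every run of $2L$ consecutive odd indices, compare the first $L$ observations with the last $L$. If some $\mathcal G^{(\ell)}$ separates them, mark the time interval spanned by the run.

*Step 5 (Estimation).* Let $\widehat K$ be the largest number of pairwise disjoint marked intervals.

REMARK 1. The procedure uses no information about $p$, $K$, $\lambda$ or the jumps. Counting significant intervals is a familiar device in multiscale inference (Frick, Munk and Sieling (2014), Fryzlewicz (2024)). The computation takes polynomial time. Indeed, the supremum over $\mathcal U$ is a unimodal regression problem, the other part of (2) has $O(n^8)$ distinct restrictions to a sample, and the statistics in Step 2 are step functions of $\theta$ with $O(n^4)$ breakpoints. The degree is high and the constants are conservative, so we do not claim that the procedure is ready for routine use.

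**3.2. *Theoretical justification.*** All results are nonasymptotic, and $p$ and $\mu$ may depend on $n$.

ASSUMPTION 1 (Noises). The errors have a unimodal density $p$.

ASSUMPTION 2 (Minimum signal). We have $\mu\in\Theta(\lambda,\Delta)$, where
$$H_p(\Delta)\ge C_0\Big\{\frac{\log n}{\lambda}+\frac{(\log n)^{7/6}}{n^{1/3}\lambda^{1/2}}\Big\}.\tag{3}$$

THEOREM 1. *Consider model* (1) *with i.i.d. errors.*

(i) *For every error distribution and every $\mu$, with probability at least $1-n^{-3}$, $\mu$ is nonconstant on every marked interval. In particular, $\Pr(\widehat K>K)\le n^{-3}$.*

(ii) *There is a numerical constant $C_0$ such that Assumptions 1–2 imply $\Pr(\widehat K=K)\ge1-n^{-2}$.*

The next theorem describes what is possible when $p$ is known.

THEOREM 2. (i) *Let $p$ be any density, let $\lambda\le n/100$, and suppose that $\Delta>0$ satisfies*
$$H_p(\Delta)\le\min\Big\{1,\frac{\log(n/\lambda)}{4\lambda}\Big\}.$$
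*Every estimator $\widetilde K$, even one that uses $p$, $\lambda$ and $\Delta$, satisfies $\sup_{\mu\in\Theta(\lambda,\Delta)}\Pr(\widetilde K\ne K)\ge1/3$.*

(ii) *For each unimodal density $p$, there is a randomized estimator depending on $p$ that equals $K$ with probability at least $1-n^{-2}$ whenever $\mu\in\Theta(\lambda,\Delta)$ and $H_p(\Delta)\ge C\log n/\lambda$.*

If $C\log n\le\lambda\le(n^2/\log n)^{1/3}$, the first term in (3) dominates and $\log(n/\lambda)\ge\frac13\log n$. For large $n$, Theorems 1 and 2 then match up to a numerical constant, *for each unimodal density separately*. For larger spacings, no estimator can match the oracle over the whole class.

THEOREM 3. *There are numerical constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n^{2/3}\le\lambda\le n/2$. There is a $\Delta>0$ such that, for every estimator $\widetilde K$, some unimodal density $p$ and some $\mu\in\Theta(\lambda,\Delta)$ satisfy*
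$$H_p(\Delta)\ge\frac{c_0}{n^{1/3}\lambda^{1/2}}\qquad\text{and}\qquad\Pr(\widetilde K\ne K)\ge\frac13 .$$
*One can take $p$ bounded with exponential tails, and $\mu$ either zero or equal to $\Delta\mathbf 1\{i>n-\lambda\}$.*

Let $\lambda=n^{a+o(1)}\le n/100$ with $0<a\le1$. By Theorems 1–3, the critical value of $H$ is $n^{-a+o(1)}$ when the unimodal density is known. When it is unknown, the critical value is
$$n^{-a+o(1)}\quad\text{if }a\le2/3,\qquad\qquad n^{-1/3-a/2+o(1)}\quad\text{if }a\ge2/3.$$

REMARK 2. The exponents can be explained informally. The relevant part of a unimodal density can be learned to squared Hellinger accuracy $v\approx n^{-2/3}$. If $H(\Delta)$ is well above $v$, the learned density is as useful as the true one. Otherwise we use a function designed for a larger shift $M\Delta$, chosen so that $H(M\Delta)\approx v$. By telescoping, one of its translates responds to the shift $\Delta$ with mean of order at least $v/M$ and variance of order at most $v$. Unimodality forces $M\le Cv/H(\Delta)$, unless a narrow peak carries the information, in which case $\mathcal U$ finds it. The information per observation is thus at least of order
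$$H(\Delta)^2/\{H(\Delta)+v\},$$
which leads to (3).

The same bound drives Steps 2–3. With accuracy $v$ and $L$ points per block, the alignment error is of order $\log n/L+(v\log n/L)^{1/2}$ on the scale of $H$. The square root prevents errors from accumulating over the rounds.

**3.3. *Extensions.***

*3.3.1. Classical error distributions.* The densities in Theorem 3 have about $n^{1/3}$ small discontinuities at unknown positions. For many fixed densities, the same estimator $\widehat K$ does not need the second term of (3) at any spacing.

THEOREM 4. *Let $p$ be a unimodal density. Suppose either that $r$ is absolutely continuous with $\|r'\|<\infty$ (finite Fisher information), or that $p$ is bounded and has unequal one-sided limits at some point. There is a constant $C_p$ such that $\Pr(\widehat K=K)\ge1-n^{-2}$ whenever $\mu\in\Theta(\lambda,\Delta)$ and $H_p(\Delta)\ge C_p\log n/\lambda$.*

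*3.3.2. Changes in scale.* Suppose $X_i=\sigma_ie_i$, where $\sigma_i>0$ is piecewise constant and the $e_i$ are i.i.d. Then $\log|X_i|$ follows (1). Our results apply to this sequence whenever $\log|e_1|$ has a unimodal density.

## 4. Examples.

Table 1 translates the results into jump sizes for fixed densities, with $\lambda/\log n\to\infty$. The orders of $H$ are classical; see Ibragimov and Has'minskii (1981). By Theorem 2, each rate is optimal in the stated range if also $\lambda\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.

TABLE 1. *Jump sizes at which $\widehat K$ is consistent*

| Errors | Order of $H(\Delta)$ as $\Delta\to0$ | Order of sufficient jump | Spacing |
|---|---|---|---|
| Normal, Laplace, Student $t$, Cauchy | $\Delta^2$ | $(\log n/\lambda)^{1/2}$ | any |
| Uniform, exponential | $\Delta$ | $\log n/\lambda$ | any |
| Gamma with shape $\beta<2$ | $\Delta^\beta$ | $(\log n/\lambda)^{1/\beta}$ | $\lambda\le(n^2/\log n)^{1/3}$ |

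For comparison, Zou, Wang and Li (2020) assume $2m$ moments, $m\ge2$, and require $\lambda\Delta^2/(K\sigma^2\bar\lambda^{2/m})\to\infty$. Here $\sigma^2$ is the error variance and $\bar\lambda$ is the length of the longest segment. Their condition excludes Cauchy errors and does not reflect the faster rates in the last two rows.

## 5. Concluding remarks.

For i.i.d. unimodal errors, ignorance of the distribution costs only a constant factor at spacings from a multiple of $\log n$ to about $n^{2/3}$. Beyond that point it costs a polynomial factor in the worst case. Three questions remain. First, Theorems 1 and 3 differ by the factor $(\log n)^{7/6}$, which we have not removed. Second, we have no corresponding power result for multimodal, multivariate or dependent errors. Third, a fast implementation with a smaller threshold would be valuable; permutation calibration of Step 4 is a natural starting point.

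## APPENDIX: PROOFS

Except in Lemma 1 and in the proofs of Theorems 1(i) and 2(i), $p$ is a unimodal density. For a dictionary $\mathcal G$, define
$$m(g,\Delta)=\Big|\int g(p_\Delta-p)\Big|,\qquad V(g,\Delta)=\int g^2(p_\Delta+p),\qquad J_{\mathcal G}(\Delta)=\sup_{g\in\mathcal G}\frac{m(g,\Delta)^2}{V(g,\Delta)+m(g,\Delta)}.$$
The last ratio increases with $m$ and decreases with $V$. By translation invariance, $J_{\mathcal G}$ is even. We first prove five lemmas. The bound for $\mathcal U$ in Lemma 1 is a version of the known logarithmic complexity of unimodal sequences; see Chatterjee and Lafferty (2019).

LEMMA 1. *Let $\mathcal G$ be a nonrandom dictionary. Let $A,B$ be independent i.i.d. samples of size $L\le n/2$ from a common distribution. Then $\Pr\{T_{\mathcal G}(A,B)>z_n\}\le n^{-6}$. The same holds for $\mathcal G^2=\{g^2:g\in\mathcal G\}$.*

PROOF. Swapping $A_i$ and $B_i$ according to independent random signs $\sigma_i$ preserves the joint distribution and the denominator of $T_{\mathcal G}$. Condition on $A,B$. After swapping, $T_{\mathcal G}^2\le Z(A)^2+Z(B)^2$, where
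$$Z(A)=\sup_{g\in\mathcal G}\frac{|\sum_i\sigma_ig(A_i)|}{\{\sum_ig^2(A_i)\}^{1/2}}.$$

First consider $g\in\mathcal U$, and sort the $A_i$. The values of $g$ split, at one of at most $n$ positions, into two runs that are nonincreasing away from the split. Fix the split and write one run as $g_1\ge g_2\ge\dots\ge0$. Let $M_j$ be the largest absolute partial sum of the signs at positions $2^j\le i<2^{j+1}$. By summation by parts, these positions contribute at most $g_{2^j}M_j$ in absolute value. Also $\sum_j2^jg_{2^j}^2\le2\sum_ig_i^2$.

By the Cauchy–Schwarz inequality, the squared ratio is at most $2\sum2^{-j}M_j^2$, summed over both runs. There are at most $2+2\log_2n$ terms, and they are independent. Hoeffding's maximal inequality gives $\Pr(2^{-j}M_j^2>y)\le2e^{-y/2}$, and hence $\mathrm E\exp(2^{-j}M_j^2/4)\le3$. The squared supremum over $\mathcal U$ therefore exceeds $y$ with probability at most
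$$n\,3^{2+2\log_2n}e^{-y/8}\le n^6e^{-y/8}.$$

For the rest of $\mathcal G$, each $F(A_i-a)$ is nonincreasing in $a$ and takes at most $n+1$ values. Hence the vector $(F(A_i-a))_{i\le L}$ takes at most $nL+1\le n^2$ values, and likewise for $G$. There are thus at most $n^8$ vectors $(g(A_i))_{i\le L}$, and Hoeffding's inequality gives the bound $2n^8e^{-y/2}$.

Take $y=100\log n$ for both $A$ and $B$. The claim follows because $2y<z_n^2$. The same argument applies to $\mathcal G^2$, since squares of members of $\mathcal U$ belong to $\mathcal U$. □

LEMMA 2. *Let $\mathcal G$ be a nonrandom dictionary and $L\le n/2$. There is a set of "typical" samples in $\mathbb R^L$, of probability at least $1-4n^{-6}$ under $p^{\otimes L}$, with the following property. If $A$ and $B$ are typical, then $\mathcal G$ separates $A+a$ and $B+a'$ for all $a,a'$ such that $LJ_{\mathcal G}(a'-a)\ge C_1\log n$.*

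PROOF. Let $A^*$ be an independent sample from $p$. Call $A$ typical if
$$\Pr\{T_{\mathcal G\cup\mathcal G^2}(A,A^*)>z_n\mid A\}<1/2.$$
Lemma 1 and Markov's inequality give the stated probability.

Fix a typical $A$ and $g\in\mathcal G\cup\mathcal G^2$. Put $S=\sum g^2(A_i)$ and $s=L\int g^2p$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|\sum g(A_i^*)-L\int gp|\le2\sqrt s$ and $\sum g^2(A_i^*)\le4s$. Some such $A^*$ is not separated from $A$, so
$$\Big|\sum g(A_i)-L\int gp\Big|\le z_n\sqrt{S+4s}+2\sqrt s.\tag{4}$$
Now let $g\in\mathcal G$. Applying (4) to $g^2$ and using $g^4\le g^2$ gives $S\le C(s+z_n^2)$. The right side of (4) is therefore at most $C(z_n\sqrt s+z_n^2)$.

By translation invariance we may take $a=0$ and $a'=\Delta$. Apply these bounds to $g$ on $A$ and to $g(\cdot+\Delta)$ on $B$. With $m=m(g,\Delta)$ and $V=V(g,\Delta)$, the numerator of the statistic is at least $Lm-C(z_n\sqrt{LV}+z_n^2)$. The denominator is at most $C(\sqrt{LV}+z_n)$. The ratio exceeds $z_n$ once $Lm^2/(V+m)$ is a sufficiently large multiple of $z_n^2$. □

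For $D>0$, define
$$t_D=\inf\{t\ge0:|\{r>t\}|\le D\},\qquad q^D=(r-t_D)_+ .$$
The *peak* $q^D$ vanishes outside an interval of length $D$. The level $t_D$ is nonincreasing in $D$, and $t_D^2\le1/D$.

LEMMA 3. *Let $\Delta,D>0$.*

(i) *$H$ is continuous and nondecreasing on $[0,\infty)$ with limit $2$, and $\sqrt H$ is subadditive.*

(ii) *$2\|q^D\|^2=\|(q^D)_D-q^D\|^2\le H(D)$.*

(iii) *If $D=M\Delta$ for an integer $M$, and $f=r\wedge t_D$, then $M\|f_\Delta-f\|^2\le H(D)$.*

(iv) *If $q=(r-t)_+$ with $t\ge0$, then some $g\in\mathcal U$ satisfies $m(g,\Delta)\ge\|q_\Delta-q\|^2/2$ and $V(g,\Delta)\le2\|q\|^2$. In particular,*
$$J_{\mathcal U}(\Delta)\ge\frac{H(\Delta)^2}{8\{H(\Delta)+1\}}.\tag{5}$$

PROOF. (i) The intervals $I_t=\{r>t\}$ are nested. Hence $\int rr_\Delta=\iint|I_s\cap(I_t+\Delta)|\,ds\,dt$ is nonincreasing in $\Delta\ge0$. The other claims are standard properties of translation in $L^2$.

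(ii) The peak and its translate by $D$ have essentially disjoint supports, and $y\mapsto(y-t_D)_+$ is a contraction.

(iii) The case $t_D=0$ is trivial. For $0<t<t_D$, let $\alpha_t<\beta_t$ be the endpoints of $I_t$. These intervals are nested and longer than $D$, so $x^*=\inf_t\beta_t$ satisfies $x^*\ge\sup_t\alpha_t+D$. For $0\le j<M$, almost everywhere,
$$f_{(j+1)\Delta}-f_{j\Delta}=\int_0^{t_D}\big\{\mathbf 1_{(\beta_t+j\Delta,\,\beta_t+(j+1)\Delta)}-\mathbf 1_{(\alpha_t+j\Delta,\,\alpha_t+(j+1)\Delta)}\big\}\,dt.$$
All $M$ increments are nonpositive to the left of $x^*$ and nonnegative to its right. Their inner products are therefore nonnegative, and $M\|f_\Delta-f\|^2\le\|f_D-f\|^2\le H(D)$.

(iv) Let $x_1$ be a mode of $p$. The difference $r_\Delta-r$ is nonpositive to the left of $x_1$, nonnegative to the right of $x_1+\Delta$, and nondecreasing in between. So for some $x_0$ it is nonpositive on $(-\infty,x_0)$ and nonnegative on $(x_0,\infty)$.

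The function $g=\mathbf 1_{(x_0,\infty)}q_\Delta/r_\Delta$ belongs to $\mathcal U$, where $\infty/\infty=1$. It satisfies $\int g^2p\le\int g^2p_\Delta\le\|q\|^2$ and
$$\int g(p_\Delta-p)\ge\int_{x_0}^\infty q_\Delta(r_\Delta-r)\ge\int_{x_0}^\infty(q_\Delta-q)^2.$$
The function $\mathbf 1_{(-\infty,x_0)}q/r$ gives the corresponding bounds on the other half-line. One of the two has the required properties. Taking $t=0$ gives (5). □

LEMMA 4. *Let $W_i=\varepsilon_i+s_i$, $1\le i\le N\le n$, where the $\varepsilon_i$ are i.i.d. from $p$ and the $s_i$ are nonrandom with $|s_i|\le s$. With probability at least $1-2n^{-4}$, the function $u=F_s\wedge G_{-s}$ satisfies*
$$r(x-2s-w)\wedge r(x+2s+w)-\frac{2\delta}{\sqrt w}\le u(x)\le r(x)\qquad\text{for all }x\text{ and all }w>0.\tag{6}$$

PROOF. Let $\bar P$ be the average of the distributions of the $W_i$. For a sum $S$ of independent Bernoulli variables, Chernoff's bound gives $\Pr(|\sqrt S-\sqrt{\mathrm ES}|>y)\le2e^{-y^2}$. Apply this with $y^2=6\log n$ to all intervals between the $j/N$ quantiles of $\bar P$, $0\le j\le N$. Any interval lies between two such intervals, the inner one possibly empty, whose $\bar P$-masses are within $2/N$ of its own. Hence, with the stated probability,
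$$|P_N(I)^{1/2}-\bar P(I)^{1/2}|\le(y+\sqrt2)/\sqrt N\le\delta\qquad\text{for all intervals }I.$$

On this event, the score of $I$ is at most $\{\bar P(I)/|I|\}^{1/2}$, and so at most the supremum of $r$ over $I+[-s,s]$. Thus $F(x-s)\le\sup_{y\le x}r(y)$ and $G(x+s)\le\sup_{y\ge x}r(y)$. Unimodality gives $u(x)\le r(x)$.

For the lower bound, let $\rho=r(x-2s-w)\wedge r(x+2s+w)$. We may assume that $\rho\sqrt w>2\delta$. The interval $I=[x-s-w,x-s]$ has $\bar P(I)\ge w\rho^2$, so $P_N(I)^{1/2}\ge\rho\sqrt w-\delta>\delta$. It therefore contains at least two training points, which are almost surely distinct. The convex hull of the points in $I$ has score at least $\rho-2\delta/\sqrt w$. This bounds $F(x-s)$ from below, and the argument for $G(x+s)$ is symmetric. □

LEMMA 5. *Suppose that* (6) *holds, let $\mathcal G$ be the resulting dictionary, and let $v\ge H(s)+(\log^2n/N)^{2/3}$. There are numerical constants $C_2\ge2$ and $c_1\in(0,1/8]$ such that the following hold for all $\Delta>0$.*

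(i) *If $M\le n^2$ is a positive integer and $H(M\Delta)\ge C_2(v+\|q^\Delta\|^2)$, then $J_{\mathcal G}(\Delta)\ge H(M\Delta)/(52M^2)$.*

(ii) *We have*
$$J_{\mathcal G}(\Delta)\ge c_1\frac{H(\Delta)^2}{H(\Delta)+v}\qquad\text{whenever }H(\Delta)\ge1/n.\tag{7}$$

PROOF. *Step 1: Accuracy of $u$.* We show that
$$\int_S(r-u)^2\le C(v+\|q^\Delta\|^2)\qquad\text{whenever }|S|\le n^6\Delta.\tag{8}$$
Let $f=r_{2s}\wedge r_{-2s}\wedge t_\Delta$. This function is unimodal, with $f\le r$ and $f^2\le1/\Delta$. Moreover,
$$\|r-f\|^2\le2H(2s)+\|q^\Delta\|^2\le8H(s)+\|q^\Delta\|^2.$$
It remains to bound $e=(f-u)_+$. By (6), $u\ge f_w\wedge f_{-w}-2\delta/\sqrt w$ for every $w>0$.

Let $S_a=\{a/2<f\le a\}$ and $\tilde f=f\wedge a$. Suppose that $x\in S_a$ and $e(x)>y$, and take $w=16\delta^2/y^2$. Then $\tilde f(x)-\tilde f(x\pm w)>y/2$ for at least one sign. The level sets of $\tilde f$ are intervals, so $\int(\tilde f-\tilde f_{\pm w})_+\le aw$. Therefore
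$$|\{x\in S_a:e(x)>y\}|\le64a\delta^2/y^3.$$
It follows that
$$\int_{S_a}e^2\le\inf_{y>0}\{y^2|S_a|+128a\delta^2/y\}\le C\delta^{4/3}(a^2|S_a|)^{1/3}.$$
Sum over $a=2^{-j}\Delta^{-1/2}$, $0\le j\le\lceil4\log_2n\rceil$. Since $\sum_aa^2|S_a|\le4$, Hölder's inequality bounds the sum by $C(\delta^2\log n)^{2/3}\le Cv$. Outside these sets $e^2\le n^{-8}/\Delta$, which contributes at most $n^{-2}\le v$ on $S$. This proves (8).

*Step 2: Proof of* (i). Put $D=M\Delta$ and $g=(u_D-u)/(u_D+u)\in\mathcal G$, and let
$$\mathcal R=g(r_D+r)-(r_D-r).$$
Since $g(u_D+u)=u_D-u$ and $|g|\le1$, we have $|\mathcal R|\le2(r-u)+2(r-u)_D$.

The function $u$ has at most $2n$ discontinuities, so $|\{g\ne0\}|\le2nD$. Put $t^2=1/(n^2D)$ and
$$S=\{g\ne0\}\cup\{r>t\}\cup\{r_D>t\}.$$
Then $|S|\le4n^2D\le n^6\Delta$. Applying (8) to $S$ and to $S-D$ gives $\int_S\mathcal R^2\le C(v+\|q^\Delta\|^2)$. On the complement,
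$$\int_{S^c}\mathcal R^2\le t\int|(r\wedge t)_D-r\wedge t|\le2Dt^2=2n^{-2}.$$
If $C_2$ is large enough, the hypothesis of (i) therefore gives $\|\mathcal R\|\le\frac12H(D)^{1/2}$. Consequently,
$$\int g(p_D-p)=\int(r_D-r+\mathcal R)(r_D-r)\ge H(D)/2.$$
Also, for $0\le y\le D$,
$$\|gr_y\|\le\|g(r_D+r)\|+\|r_y-r\|\le\tfrac52H(D)^{1/2}.$$
By telescoping, some $0\le j<M$ satisfies $\int g(p_{(j+1)\Delta}-p_{j\Delta})\ge H(D)/(2M)$. The translate $g(\cdot+j\Delta)$ has $m\ge H(D)/(2M)$ and $V\le\frac{25}2H(D)$. This proves (i).

*Step 3: Proof of* (ii). Write $H=H(\Delta)$ and $v'=2C_2v$. If $v'\ge1$, use (5). Otherwise, let $M$ be the least positive integer with $H(M\Delta)\ge v'$. Put $D=M\Delta$ and $q=q^D$. Minimality and subadditivity give $H(D)\le4(H+v')$.

Suppose first that $\|q_\Delta-q\|^2\ge H/(2C_2)$. Lemma 3(ii) and (iv) supply $g\in\mathcal U$ with $m\ge H/(4C_2)$ and $V\le H(D)$. This gives (7).

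Suppose instead that $\|q_\Delta-q\|^2<H/(2C_2)\le H/4$. Then $f=r\wedge t_D=r-q$ satisfies $\|f_\Delta-f\|^2\ge H/4$. By Lemma 3(iii),
$$M\le4H(D)/H\le8n\le n^2.$$
Furthermore, $q^\Delta=\{q-(t_\Delta-t_D)\}_+$ is obtained from $q$ by a contraction. The identity in Lemma 3(ii) thus gives $2\|q^\Delta\|^2\le\|q_\Delta-q\|^2$. Hence
$$C_2(v+\|q^\Delta\|^2)\le v'/2+H/4\le H(D).$$
Part (i) now yields
$$J_{\mathcal G}(\Delta)\ge\frac{H(D)}{52M^2}\ge\frac{H^2}{832H(D)},$$
and (7) follows. □

We say that a dictionary has *resolution* $v$ if it satisfies (7). It then has every larger resolution too, and by (5), $\mathcal U$ has resolution 1. By Lemma 2, a dictionary of resolution $v$ separates translates of two typical samples of size $L$ whenever their relative shift $\Delta$ satisfies
$$H(\Delta)\ge C_3\Big\{\frac{\log n}L+\Big(\frac{v\log n}L\Big)^{1/2}\Big\}.\tag{9}$$

PROOF OF THEOREM 1. (i) The dictionaries depend only on observations with even indices; condition on these. Step 4 makes at most $n^3$ comparisons. Lemma 1 applies to each comparison on an interval where $\mu$ is constant, and a union bound gives the first claim. Disjoint intervals on which $\mu$ is nonconstant contain different change-points, which gives the second.

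(ii) Since $H\le2$, condition (3) forces $\lambda\ge24$ if $C_0$ is large. Consider the run of Steps 1–3 with $\lambda/12<\ell\le\lambda/6$. The first block lies in the first segment, and $\mu$ changes at most once within any two consecutive groups. Hence $\mu$ is constant on at least $\lfloor n/(6\ell)\rfloor\ge n/(12\ell)$ groups. Define
$$\omega(L)=\frac{\log n}L+\Big(\frac{\ell\log^2n}{nL}\Big)^{2/3},$$
and note that $\omega(L/2)\le2\omega(L)$.

We claim that, for a numerical constant $\kappa\ge1$, the round with $L$ points per block has the following property. If its input dictionary has resolution $2\kappa\omega(L)$, then with conditional probability at least $1-3n^{-4}$ its output has resolution $\kappa\omega(L)$. The hypothesis holds in the first round, where $L=1$ and $\mathcal G=\mathcal U$.

Condition on the earlier rounds, which use different observations. By Lemmas 1 and 2, two events hold together with probability at least $1-5n^{-5}$: the error samples of all outer blocks are typical, and none of them is separated from the error sample of the first block.

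Every group on which $\mu$ is constant is then retained, because the difference between its level and $\mu_1$ is an acceptable value of $\theta$. Thus the number of retained points satisfies $N\ge nL/(12\ell)$.

Now take any retained group, with chosen value $\theta$, and any index $i$ in its middle block. The group contains at most one change, so $\mu$ equals $\mu_i$ throughout at least one of its outer blocks. That block, shifted by $-\theta$, was not separated from $R$. By (9), the alignment error $s_i=\mu_i-\theta-\mu_1$ satisfies
$$H(s_i)\le C\sqrt\kappa\,\omega(L).$$

The retained points are $\mu_1+\varepsilon_i+s_i$. Condition also on the outer blocks of this round. This fixes $N$ and the $s_i$, while the errors in the middle blocks remain i.i.d. The common shift $\mu_1$ does not affect the dictionary. Apply Lemmas 4 and 5 with $s=\max|s_i|$. With probability at least $1-2n^{-4}$, the new dictionary has resolution
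$$H(s)+(\log^2n/N)^{2/3}\le C_4\sqrt\kappa\,\omega(L),$$
where $C_4\ge1$ does not depend on $\kappa$. Taking $\kappa=C_4^2$ proves the claim.

The last round has $L=\ell/4$. Hence, except with probability $3n^{-4}\log_2n$, both conclusions of Lemma 5 hold for $\mathcal G^{(\ell)}$ with
$$v=\bar v:=C\big\{\log n/\lambda+(\log^2n/n)^{2/3}\big\}.\tag{10}$$

Finally, let $L=\lfloor\lambda/4\rfloor$. For each $k$, take the last $L$ odd indices not exceeding $\tau_k$ and the next $L$ odd indices. They lie in $(\tau_k-\lambda/2,\tau_k+\lambda/2]$, so the $K$ resulting intervals are disjoint. All $2K$ error samples are typical with conditional probability at least $1-4n^{-5}$.

For large $C_0$, conditions (3) and (10) imply (9) at every jump. All $K$ intervals are then marked, and $\widehat K\ge K$. Together with part (i), the failure probabilities sum to at most $n^{-2}$. □

PROOF OF THEOREM 2. (i) Let $k=\lfloor(n/\lambda-1)/2\rfloor\ge n/(4\lambda)$, and let $\xi_1,\dots,\xi_k$ be independent Bernoulli$(1/2)$ variables. Set $\mu=\Delta\xi_j$ on the slot $((2j-1)\lambda,2j\lambda]$, and $\mu=0$ elsewhere. Then $\mu\in\Theta(\lambda,\Delta)$ and $K=2\sum\xi_j$.

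By the Cauchy–Schwarz inequality, the two possible distributions of a slot have overlap
$$\eta=\int p^{\otimes\lambda}\wedge p_\Delta^{\otimes\lambda}\ge\tfrac12\{1-H(\Delta)/2\}^{2\lambda}\ge\tfrac12e^{-2\lambda H(\Delta)}\ge\tfrac12(\lambda/n)^{1/2}.$$
We may therefore generate the data so that each slot, independently of $\xi$ and of the other slots, is drawn with probability $\eta$ from a distribution that does not depend on $\xi_j$. Given that such a slot exists, any estimator is correct with probability at most $1/2$. The average error probability is thus at least
$$(1-e^{-k\eta})/2\ge(1-e^{-10/8})/2>1/3.$$

(ii) Replace $n$ by $n^2$ in Section 2.2 and in Lemmas 1–5. Build a dictionary from $N=n^2$ points simulated from $p$. Lemmas 4 and 5, with $s=0$, give resolution $C(\log^2n/n^2)^{2/3}\le C\log n/\lambda$. Apply Steps 4–5 with this dictionary. The proof of Theorem 1(i) and the argument following (10) give the result. □

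PROOF OF THEOREM 3. We hide small downward steps at random positions in a Laplace density. Random steps also underlie the impossibility result of Compton and Valiant (2025).

*Construction.* Let $k=\lceil n^{1/3}\rceil$, $b=1/k$ and $\Delta=\gamma\lambda^{-1/2}$, where $\gamma\le1/64$ is a small numerical constant. Then $nb^3\le1$ and $\Delta\le b/32$. Divide $[1,2)$ into $k$ cells of length $b$. Independently, let $U_j$ be uniform on the middle quarter of cell $j$, and let $\xi_j$ be Bernoulli$(1/2)$. Define
$$\phi(y)=-\tfrac14\operatorname{sign}(y)(b/8-|y|)_+,\qquad p(x)=\tfrac12e^{-|x|}+\tfrac12\sum_{j=1}^k\xi_je^{-U_j}\phi(x-U_j).$$
Each perturbation integrates to zero and is supported inside its cell, also after a shift by $\Delta$. The function $\phi$ has one downward jump, of size $b/16$, and elsewhere has slope at most $1/4$. Hence $p$ is decreasing on $(0,\infty)$ and is a unimodal density.

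If $\xi_j=1$, then $p_\Delta-p\ge cb$ on $(U_j,U_j+\Delta)$. Since $p\le1/2$, it follows that $H_p(\Delta)\ge c\Delta b^2\sum\xi_j$. Except with prior probability $e^{-k/8}$, we have $\sum\xi_j\ge k/4$, and then
$$H_p(\Delta)\ge c\Delta b\ge c\gamma\,n^{-1/3}\lambda^{-1/2}.\tag{11}$$

Let $Q_0$ and $Q_1$ be the distributions of the data, averaged over $(\xi,U)$, under $\mu=0$ and $\mu_i=\Delta\mathbf 1\{i>n-\lambda\}$, respectively. We show that their Kullback–Leibler divergence satisfies $\mathrm{KL}(Q_1,Q_0)\le C\lambda\Delta^2$.

*Reduction to cells.* Label an observation by its cell if it lies in $[1,2)$, and by its value otherwise. Under either hypothesis, the labels have the same distribution as for unperturbed Laplace errors. They are therefore independent of $(\xi,U)$, and they contribute at most $\lambda(e^{-\Delta}+\Delta-1)\le\lambda\Delta^2/2$ to the divergence. Given the labels, the data in different cells are independent.

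Fix a cell containing $N$ of the first $n-\lambda$ observations and $L$ of the last $\lambda$. Let $\nu$ be the probability measure on the cell with density proportional to $e^{-x}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$. Put $f(y)=e^y\phi(y)$ and $d_u=f_{u+\Delta}-f_u$.

Given $(\xi_j,U_j)=(\xi,u)$, an unshifted observation in the cell has $\nu$-density $1+\xi f_u$, and a shifted one has $\nu$-density $1+\xi f_{u+\Delta}$. Under $Q_t$, $t\in\{0,1\}$, the data in the cell therefore have density
$$\Lambda_t=\frac12+\frac12\,\mathrm E_U\Big[\prod_{i=1}^N\{1+f_U(x_i)\}\prod_{i=1}^L\{1+f_U(y_i)+t\,d_U(y_i)\}\Big]$$
with respect to $\nu^{\otimes(N+L)}$.

*Divergence within a cell.* Since $\Lambda_0\ge1/2$, the conditional divergence is at most $2\int(\Lambda_1-\Lambda_0)^2\,d\nu^{\otimes(N+L)}$. The functions $f_u$ and $d_u$ have $\nu$-mean zero, so this bound equals
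$$\frac12\,\mathrm E\Big[(1+\langle f_U,f_{U'}\rangle)^N\int_0^1\!\!\int_0^1\partial_s\partial_t\big(1+\langle f_U+sd_U,\,f_{U'}+td_{U'}\rangle\big)^L\,ds\,dt\Big],\tag{12}$$
where $U'$ is an independent copy of $U$.

We have $|f_u+sd_u|\le b$ for $0\le s\le1$, and
$$|d_u(x)|\le C\big(\Delta+b\,\mathbf 1\{u\le x\le u+\Delta\}\big).$$
Both $\nu$ and the distribution of $U$ have Lebesgue densities bounded by $C/b$. Hence $\int|d_u|\,d\nu\le C\Delta$ for every $u$, and $\mathrm E|d_U(x)|\le C\Delta$ for every $x$. The latter bound and independence give $\mathrm E|\langle d_U,d_{U'}\rangle|\le C\Delta^2$. Carrying out the differentiation shows that (12) is at most
$$C(1+b^2)^{N+L}(L\Delta^2+L^2b^2\Delta^2)\le C\Delta^2L\,e^{2b^2(N+L)}.$$

Under $Q_1$, the observations fall in the cell independently, each with probability at most $b$. Thus
$$\mathrm E\{Le^{2b^2(N+L)}\}\le\lambda b\,e^{2b^2}\{1+b(e^{2b^2}-1)\}^n\le C\lambda b.$$
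Summing over the $1/b$ cells and using the chain rule gives $\mathrm{KL}(Q_1,Q_0)\le C\lambda\Delta^2=C\gamma^2$.

*Conclusion.* For small $\gamma$, Pinsker's inequality gives $Q_0(\widetilde K\ne0)+Q_1(\widetilde K\ne1)\ge5/6$. Choose $n_0$ so that $e^{-k/8}\le1/12$. Then, for some $p$ satisfying (11), the two error probabilities sum to at least $2/3$. One of them is at least $1/3$. □

PROOF OF THEOREM 4. If $\lambda\le\sqrt n$, the first term in (3) dominates and Theorem 1 applies. By increasing $C_p$, we can make the hypothesis impossible for $n$ below any bound depending on $p$. So assume that $\lambda>\sqrt n$ and that $n$ is large. The quantity $\bar v$ in (10) is then arbitrarily small.

By Lemma 2 and the argument following (10), it suffices to show, on the event where (10) holds, that
$$J_{\mathcal G^{(\ell)}}(y)\ge c_pH(y)\qquad\text{for all }y>0\text{ with }H(y)\ge1/n.\tag{13}$$
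If $H(y)\ge\bar v$, this follows from (7). Suppose that $H(y)<\bar v$, so that $y$ is small.

In the case of finite Fisher information, $H(D)/D^2\to\|r'\|^2>0$ as $D\to0$. On the bounded set $\{D>0:H(D)\le1\}$, any two values of $H(D)/D^2$ therefore have ratio at most some $A_p<\infty$. Let $M$ be the least positive integer with $H(My)\ge2C_2\bar v$. Then $H(My)\le8C_2\bar v\le1$, and so
$$M^2\le A_pH(My)/H(y)\le A_pn\le n^4.$$
By Lemma 3(ii), $\|q^y\|^2\le\bar v$. Lemma 5(i) now gives $J_{\mathcal G^{(\ell)}}(y)\ge H(y)/(52A_p)$.

In the other case, let $p$ have unequal one-sided limits at $x_0$, and take $g=\mathbf 1_{(x_0,x_0+y)}\in\mathcal U$. As $y\to0$,
$$m(g,y)/y\to|p(x_0-)-p(x_0+)|>0,$$
while $V(g,y)\le2y\sup p$. Also $H(y)\le\int|p_y-p|\le2y\sup p$ by unimodality. These bounds give (13). □

## REFERENCES

ARIAS-CASTRO, E., CASTRO, R. M., TÁNCZOS, E. and WANG, M. (2018). Distribution-free detection of structured anomalies: Permutation and rank-based scans. *J. Amer. Statist. Assoc.* **113** 789–801.

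BARAUD, Y. and BIRGÉ, L. (2018). Rho-estimators revisited: General theory and applications. *Ann. Statist.* **46** 3767–3804.

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

BERAN, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

CHATTERJEE, S. and LAFFERTY, J. (2019). Adaptive risk bounds in unimodal regression. *Bernoulli* **25** 1–25.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

FEARNHEAD, P. and RIGAILL, G. (2019). Changepoint detection in the presence of outliers. *J. Amer. Statist. Assoc.* **114** 169–183.

FRICK, K., MUNK, A. and SIELING, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. Ser. B* **76** 495–580.

FRYZLEWICZ, P. (2024). Robust narrowest significance pursuit: Inference for multiple change-points in the median. *J. Bus. Econom. Statist.* **42** 1389–1402.

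HENGARTNER, N. W. and STARK, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* **23** 525–550.

HORE, R. and RAMDAS, A. (2026). Distribution-free inference on the number of changepoints. arXiv:2609.08234.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

MADRID PADILLA, O. H., YU, Y., WANG, D. and RINALDO, A. (2021). Optimal nonparametric change point analysis. *Electron. J. Stat.* **15** 1154–1201.

PEIN, F. and SHAH, R. D. (2025). Cross-validation for change-point regression: Pitfalls and solutions. *Bernoulli* **31**. arXiv:2112.03220.

STEIN, C. (1956). Efficient nonparametric testing and estimation. In *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 187–195.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

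VERZELEN, N., FROMONT, M., LERASLE, M. and REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.

WANG, D., YU, Y. and RINALDO, A. (2020). Univariate mean change point detection: Penalization, CUSUM and optimality. *Electron. J. Stat.* **14** 1917–1961.

WEI, Z., BAO, Y., REN, H. and CHEN, N. (2026). Interval localization for multiple change-points with error rate control. arXiv:2610.10271.

YAO, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.* **6** 181–189.

ZOU, C., WANG, G. and LI, R. (2020). Consistent selection of the number of change-points via sample-splitting. *Ann. Statist.* **48** 413–439.
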